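# Jitter Margins of Linear Single-Sensor Estimators with Finite Time-stamp Memory and of Their Secure Median Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much sampling jitter a linear estimator for a scalar sensor can tolerate if, when weighting a measurement, it remembers only the $q$ sampling intervals before it. Let $\alpha_1\ge\dots\ge\alpha_n$ be the real parts of the plant's eigenvalues, with negative values replaced by zero. For every observable plant, the largest tolerable jitter around the period $h$ is $\exp(-h(\alpha_{q+2}+\dots+\alpha_n)+o(h))$ as $h\to\infty$ in a set of density one. The converse covers linear filters of any order, and a Luenberger observer attains it. If the eigenvalues in the closed right half-plane are real, the relative jitter obeys the same law at every period, up to factors polynomial in $n$ and $h\alpha_1$ for fixed $q$. For sampling above the Nyquist rate and $q\le n-2$, the best contraction factor under jitter $\varepsilon\to0$ is asymptotic to $(\kappa\varepsilon)^{1/(n-1-q)}$, with $\kappa$ explicit. We also find the jitter exponent of median fusion against $p$ corrupted sensors, for $2p$-sparse observable plants whose eigenvalues have geometric multiplicity one and lie off the imaginary axis.

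## I. Introduction

Sensors in networked control systems seldom report on an exact grid, and some of their reports may be forged. Li, Nguyen, Teixeira, Mo and Johansson [1] address both difficulties with one local observer per sensor, followed by a coordinatewise median. Each local gain is obtained by pole assignment for the most recent sampling interval. Such a gain can be tabulated offline, whereas a Kalman gain depends on the whole history of time-stamps.

This design raises a question: *what is lost by forgetting the older time-stamps?* Nothing is lost under periodic sampling. We therefore measure the loss by the largest deviation from periodicity that any design with a given memory can tolerate.

The answer resembles a data-rate theorem. The margin is exponentially small in a sum of unstable eigenvalues, and each remembered time-stamp removes the largest remaining one from the sum. In particular, the covariance bound of [1, Theorem 3] does not hold as stated, and no other function of the last interval can repair it (Example 1).

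**Related works:** Observers for sporadic measurements have been designed through matrix inequalities, with a constant gain in [2] and an interval-dependent gain in [3]. These are the cases $q=0$ and $q=1$ below. See [4] for other observer structures and [5] for recent robust control design under jitter. It is known that separately stabilizing each sampling period does not ensure stability under switching [6], and [7] gives sufficient conditions for the dual feedback problem. Gains depending on a finite path of a switching signal were studied by Lee and Dullerud [8]. These works provide design conditions. We are not aware of an earlier converse for all linear filters with a given memory, or of a formula for the margin in terms of the spectrum.

The sum of all unstable exponents governs control under limited information [9], [10] and sector uncertainty [11]. Appendix C uses the minimum-energy gain familiar from [9], [11]. Here, however, there is no channel constraint, and the estimator propagates its state with the exact intervals. The term jitter margin is borrowed from [12], where it concerns delay. Kalman gains, used in the sequel [13] to [1], have unbounded time-stamp memory and can even benefit from nonuniform sampling [14].

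Our contributions are as follows.

1. We find the exponent of the margin for every observable single-output plant, for large periods outside a set of density zero. We also find its leading constant when the exponent is positive and no eigenvalue is on the imaginary axis (Theorem 1).
2. When the eigenvalues in the closed right half-plane are real, we give bounds with matching exponents for every period and dimension (Theorem 2).
3. We find the optimal convergence rate under small jitter above the Nyquist rate, including its constant (Theorem 3).
4. Under Assumption 3, we find the jitter exponent of secure median fusion (Theorem 4).

*Notations:* Norms are Euclidean unless stated otherwise, and $a\sim b$ means $a/b\to1$. A set $\mathcal H\subset(0,\infty)$ has density one if the measure of $\mathcal H\cap(0,T)$ is $T-o(T)$. Eigenvalues and zeros are counted with multiplicity.

## II. Problem Formulation and Preliminaries

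This section introduces the sampling model, defines time-stamp memory, and states the problem.

### A. State estimation with jittered measurements

Consider the system seen by one scalar sensor,
$$dx=Ax\,dt+dw,\qquad y(t_k)=Cx(t_k)+v_k,\qquad x\in\mathbb R^n .$$

**Assumption 1.** The pair $(A,C)$ is observable. The Wiener process $w$, the noises $v_k\sim\mathcal N(0,R)$ with $R>0$, and the Gaussian state $x(0)$ are independent. The covariance of $x(0)$ is positive definite.

**Assumption 2.** The schedule is *admissible*: $t_0=0$ and $h_k\triangleq t_k-t_{k-1}\in[h-\varepsilon,h+\varepsilon]$, where $0<\varepsilon<h$. By convention, $t_k=kh$ for $k<0$.

Order the eigenvalues $\lambda_j$ of $A$ by decreasing real part, and set
$$\alpha_j\triangleq\max(\operatorname{Re}\lambda_j,0),\qquad S_q\triangleq\sum_{j\ge q+2}\alpha_j .$$
Let $(A_u,C_u)$ be the restriction to the *unstable subspace*, which belongs to the eigenvalues with positive real part. Then $S_q>0$ exactly when $A_u$ has order at least $q+2$.

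### B. Time-stamp memory

**Definition 1.** A *linear estimator with memory $q$* has the form
$$\hat x(t)=b(t)+\sum_{l=1}^kG_l(t)\,y(t_l),\qquad t_k\le t<t_{k+1},$$
where $G_l(t)$ is any function of $t$, $l$ and $t_{l-q},\dots,t_k$. The offset $b(t)$ may depend on all time-stamps.

This includes recursive linear filters of any order whose gains depend on the last $q$ intervals. The main example is the observer that follows $\dot{\hat x}=A\hat x$ between samples and updates by
$$\hat x(t_k)=\hat x(t_k^-)+L_k\big(y(t_k)-C\hat x(t_k^-)\big),\tag{1}$$
where $L_k$ is a bounded function of $h_k,\dots,h_{k-q+1}$. Its noise-free error satisfies $e_k=(I-L_kC)e^{Ah_k}e_{k-1}$, with transition matrix $\Phi(k,l)$.

The gain has *rate* $\rho$ if $\|\Phi(k,l)\|\le\mathrm{const}\cdot\rho^{k-l}$ uniformly over admissible schedules. It is *stable* if it has a rate below one, in which case the mean-square error is uniformly bounded.

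**Remark 1.** We use two reductions.

- A stable gain for the restriction to the eigenvalues with $\operatorname{Re}\lambda\ge0$ is stable for the whole plant, because the error dynamics are block triangular.
- For a fixed gain, replacing $A$ by $A+\mu I$ multiplies $\Phi(k,l)$ by $e^{\mu(t_k-t_l)}$.

### C. Jitter margin problem

For the secure problem there are $m$ scalar sensors, each with its own admissible schedule and with noise as in Assumption 1. An attacker may alter, re-stamp, delete or fabricate the measurements of at most $p$ sensors, as in [1].

**Assumption 3** (for Theorem 4 only)**.** The matrix $A$ is unstable and in real Jordan form. Its eigenvalues have geometric multiplicity one and lie off the imaginary axis. The plant remains observable after any $2p$ sensors are removed.

As in [1], each sensor then observes a subset of the coordinates, and these form an observable local system. The set $\mathcal F_j$ of sensors observing coordinate $j$ has at least $2p+1$ elements.

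A *median estimator with memory $q$* runs a linear estimator with memory $q$ on each local system. It estimates $x_j$ by the median over a fixed subset of $\mathcal F_j$ of odd size, chosen by the designer. It is *secure* if its mean-square error is bounded uniformly over time, schedules and attacks.

**Problem 1.** Determine the following quantities.

- The *jitter margin* $\varepsilon_q(h)$: the supremum of the $\varepsilon<h$ for which some linear estimator with memory $q$ has mean-square error bounded uniformly over time and schedules.
- The *optimal rate* $\rho_q(\varepsilon)$: the infimum of the rates achievable by (1).
- The *secure margin* $\varepsilon_q^{\rm sec}(h)$: the supremum of the $\varepsilon<h$ for which a secure median estimator with memory $q$ exists.

Our converses give more than unboundedness. We say an estimator *diverges* if, for every row $\xi$ that is nonzero on the unstable subspace,
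$$\sup_{\text{schedules}}\mathbb E\,|\xi(\hat x(t)-x(t))|^2\to\infty\qquad(t\to\infty).$$
Divergence for one $\varepsilon$ implies divergence for every larger one.

## III. Estimator Design and Its Limits

We first express the problem through interpolation. We then construct a gain, give a criterion for divergence, and show that the two meet.

### A. Preliminaries on output curves

Let $V\triangleq\{s\mapsto Ce^{-As}x:x\in\mathbb R^n\}$ be the space of outputs in backward time. It has dimension $n$ and is translation invariant. Nodes $\sigma_1,\dots,\sigma_n$ are *unisolvent* if there are $\ell_i\in V$ with $\ell_i(\sigma_j)=\delta_{ij}$. For a real spectrum, all distinct nodes are unisolvent, by Rolle's theorem.

Let $q\le n-2$ and $d\triangleq n-1-q$. When the nodes $\sigma_i=ih$ are unisolvent, define
$$\kappa_q(A,h)\triangleq\big|\ell_n'((q+1)h)\big| .$$
Replacing $A$ by $A+\mu I$ multiplies $\ell_n(s)$ by $e^{-\mu(s-nh)}$, so
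$$\kappa_q(A+\mu I,h)=e^{\mu hd}\kappa_q(A,h).\tag{2}$$

Under the *Nyquist condition* $h|\operatorname{Im}\lambda_j|<\pi$ for all $j$, these nodes are unisolvent and
$$\kappa_q(A,h)=\frac1h\int_0^\infty\frac{x^q\,dx}{\det(xI+e^{-Ah})}>0.\tag{3}$$
Indeed, $\ell_n(s+h)$ is the divided difference of $z\mapsto z^{s/h}$ at the points $z_j=e^{-\lambda_jh}$. Hence $h\kappa_q$ is the modulus of the divided difference of $z^q\log z$. Substitute $\log z=\int_0^\infty\big(\frac1{1+x}-\frac1{z+x}\big)dx$. The divided difference of $z^q$ is zero, and that of $z^q/(z+x)$ is $(-1)^{n-1+q}x^q/\prod_j(x+z_j)$. This gives (3).

We treat two limits together, each with a parameter $r\to\infty$.

- **Regime I:** $A$ is fixed, all its eigenvalues have positive real part, and $r=h$.
- **Regime II:** $A=A_0+\mu I$, where $A_0$ and $h$ are fixed and satisfy the Nyquist condition, and $r=\mu$.

**Lemma 1.** *In Regime I, restrict $h$ to a suitable set $\mathcal H$ of density one. This set is unchanged by real shifts of $A$, and contains all large $h$ if the spectrum is real. In either regime, let $\varepsilon$ be exponentially small in $r$, and let $|\sigma_i-ih|\le n\varepsilon$. Then the nodes are unisolvent for large $r$. If $q\le n-2$, the following hold uniformly in the nodes.*

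*(a) $\log\kappa_q=hS_q+O(\log r)$.*

*(b) If $i\ge q+2$, $j\ge q+1$ and $|s-\sigma_j|\le2\varepsilon$, then $|\ell_i'(s)|/\kappa_q$ tends to $1$ for $(i,j)=(n,q+1)$ and to $0$ otherwise.*

*(c) If $\tau_l\in[lh/2,\,2lh]$ for all $l\geq1$, then $\sum_{l\ge1}|\ell_n(\sigma_n+\tau_l)|\to0$.*

*Proof.* See Appendix A. ∎

### B. A gain with memory $q$

Let $q\le n-1$. At time $t_k$, use the remembered time-stamps and guess that the older intervals were nominal:
$$\sigma_i=t_k-t_{k-i+1}\quad(i\le q+1),\qquad\sigma_i=\sigma_{q+1}+(i-q-1)h\quad(i>q+1).$$
Define $L_k$ by
$$Ce^{-As}L_k=\ell_1(s).\tag{4}$$

The update sets the error curve $s\mapsto Ce^{-As}e_k$ to zero at $\sigma_1$ and preserves its values at the other nodes. After any $q+1$ consecutive updates, the curve therefore vanishes at $\sigma_1,\dots,\sigma_{q+1}$. For $q=n-1$ the error is then zero, and (4) is the usual deadbeat gain.

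For $q\le n-2$, the error is determined by the values $\eta_i$ of the curve at $\sigma_i$, $i\ge q+2$. Put $\delta=h_{k+1-q}-h$. In the present time frame, the next guessed nodes lie at $\sigma_j-\delta$ for $q+1\le j\le n-1$. The next values are thus
$$\eta_{j+1}^+=\sum_{i=q+2}^n\ell_i(\sigma_j-\delta)\,\eta_i,\qquad q+1\le j\le n-1.\tag{5}$$

### C. A criterion for divergence

Read a schedule backward as a word $\omega\in\Omega\triangleq\{h-\varepsilon,h,h+\varepsilon\}^{\mathbb N}$, with nodes $s_0=0$ and $s_j=\omega_1+\dots+\omega_j$. Write $s_j'$ for the nodes of a second word $\omega'$. Let $V_u$ be the space of output curves of $(A_u,C_u)$.

**Lemma 2.** *Let $S_q>0$ and $\vartheta<1$. Let $\mathcal P$ be a set of pairs $(\omega,j)$, with $j>q$, that has the following properties.*

*(i) For some $\beta$ with $(e^{-A_u\beta},C_u)$ observable, $\mathcal P$ contains $((\beta,\beta,\dots),j)$ for all $j>q$.*

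*(ii) For each $(\omega,j)\in\mathcal P$ there is a word $\omega'$ with the same first $j-1$ entries such that $(\omega,l),(\omega',l)\in\mathcal P$ for all $l>j$. Moreover, some $g\in V_u$ vanishes at $s_{j-q},\dots,s_{j-1}$ and at $s_j'$, and satisfies*
$$\sum_{l>j}\big(|g(s_l)|+|g(s_l')|\big)<\vartheta\,|g(s_j)|.\tag{6}$$

*Then every linear estimator with memory $q$ diverges.*

*Proof.* Suppose the worst-case error of $\xi\hat x(t)$ stays bounded along a sequence $t\to\infty$, where the restriction $\xi_u$ of $\xi$ to the unstable subspace is nonzero.

Put $W=e^{-A_u\beta}$. There is $\tau\in[0,h-\varepsilon)$ with
$$\xi_ue^{A_u\tau}\notin\operatorname{span}\{C_u,C_uW,\dots,C_uW^q\}.\tag{7}$$
Otherwise the rows on the left would span a nonzero $W$-invariant subspace of the right side. Multiplying an element of maximal degree by $W$ would contradict the independence of $C_u,\dots,C_uW^{q+1}$.

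For large $t$ put $k=\lfloor t/h\rfloor$. Each word $\omega$ can be matched by an admissible schedule with $t_k=t-\tau$ and $h_{k+1-j}=\omega_j$ for $j\le k/3$, since the remaining intervals can absorb the discrepancy in total length. Let $u_j^t=\xi G_{k-j}(t)$. For $j+q\le k/3$, this weight depends on the schedule only through $\omega_1,\dots,\omega_{j+q}$.

Measurement noise contributes $R\sum_j(u_j^t)^2$ to the error variance, so all weights are uniformly bounded. The coefficient of $x(0)$ in the error,
$$\Big(\sum_ju_j^tCe^{-As_j}-\xi e^{A\tau}\Big)e^{A(t-\tau)},$$
is also bounded, where $s_j=t_k-t_{k-j}$. The bracket therefore tends to zero on the unstable subspace.

There are countably many finite words, so along a subsequence all weights converge to uniformly bounded limits $u_j(\omega)$. Each limit depends only on $\omega_1,\dots,\omega_{j+q}$. Since $e^{-A_us}$ decays exponentially, dominated convergence gives
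$$\sum_{j\ge0}u_j(\omega)\,C_ue^{-A_us_j}=\xi_ue^{A_u\tau}\qquad\text{for all }\omega\in\Omega.\tag{8}$$

Take $\omega,\omega',g$ as in (ii). Apply (8) for both words to the state that generates $g$, and subtract. The terms with $l<j-q$ cancel, and the zeros of $g$ leave
$$u_j(\omega)g(s_j)=\sum_{l>j}\big(u_l(\omega')g(s_l')-u_l(\omega)g(s_l)\big).$$
By (6), $U\triangleq\sup_{\mathcal P}|u_j(\omega)|$ satisfies $U\le\vartheta U$, so $U=0$. For the constant word in (i), identity (8) now contradicts (7). ∎

### D. Main results

**Theorem 1** (jitter margin)**.** *Under Assumptions 1 and 2, for every $q\ge0$ there is a set $\mathcal H$ of density one such that*
$$\lim_{h\to\infty,\ h\in\mathcal H}\frac1h\log\frac1{\varepsilon_q(h)}=S_q .$$
*If $S_q>0$ and $A$ has no eigenvalue on the imaginary axis, then along $\mathcal H$*
$$\varepsilon_q(h)\sim1/\kappa_q(A_u,h).$$
*Observers of the form (1) attain both limits. If all eigenvalues with $\operatorname{Re}\lambda\ge0$ are real, $\mathcal H$ contains all large $h$.*

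**Theorem 2** (every period and dimension)**.** *Suppose in addition to Assumptions 1 and 2 that all eigenvalues with $\operatorname{Re}\lambda\ge0$ are real. There is an absolute constant $c_0>0$ such that, for all $h>0$ and $q\ge0$,*
$$\frac{c_0}{(n+h\alpha_1)^{10}}\,e^{-hS_q}\le\frac{\varepsilon_q(h)}h\le74\,n^{q+4}\,e^{-hS_q}.$$
*The lower bound is achieved by an observer of the form (1).*

**Theorem 3** (optimal rate)**.** *Under Assumptions 1 and 2 and the Nyquist condition, for $q\le n-2$ and $\varepsilon\to0$,*
$$\rho_q(\varepsilon)\sim\left(\frac\varepsilon h\int_0^\infty\frac{x^q\,dx}{\det(xI+e^{-Ah})}\right)^{1/(n-1-q)} .$$
*For $q\ge n-1$ and small $\varepsilon$, $\rho_q(\varepsilon)=0$.*

**Theorem 4** (secure margin)**.** *Under Assumption 3, let $S_q^i$ be the value of $S_q$ for the local system of sensor $i$. As $h\to\infty$ in a set of density one,*
$$\frac1h\log\frac1{\varepsilon_q^{\rm sec}(h)}\to S_q^{\rm sec}\triangleq\max_j\ \big[(2p+1)\text{-th smallest of }(S_q^i)_{i\in\mathcal F_j}\big],$$
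*where $j$ ranges over the unstable coordinates.*

Theorem 2 is proved in Appendices B and C. The other theorems rest on the fact that the gain (4) and Lemma 2 have the same threshold.

**Lemma 3.** *In either regime of Lemma 1, let $q\le n-2$ and $\varepsilon=\theta/\kappa_q$, with $\theta>0$ fixed. For large $r$, the gain (4) is stable if $\theta<1$, and every linear estimator with memory $q$ diverges if $\theta>1$.*

*Proof.* By Lemma 1(a), $\varepsilon$ is exponentially small. Lemma 1 therefore applies, after translation, to all nodes used below.

Let $\theta<1$. By Lemma 1(b) and the mean value theorem, (5) differs by a uniformly vanishing matrix from
$$\eta_{q+2}^+=\chi\,\eta_n,\qquad\eta_{j+1}^+=\eta_j\quad(q+2\le j<n),$$
where $|\chi|\le\theta$. This map contracts the norm $\max_j\theta^{j/d}|\eta_j|$ by the factor $\theta^{1/d}$. Hence (5) is a uniform contraction for large $r$. For fixed $r$, the gain and the map from $\eta$ to the error are bounded by compactness. The gain is thus stable.

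Let $\theta>1$. In Lemma 2, take all pairs with $\omega\in\{h-\varepsilon,h+\varepsilon\}^{\mathbb N}$ and $j>q$. Property (i) holds with $\beta=h+\varepsilon$, by unisolvence. Obtain $\omega'$ by changing only the $j$-th entry, so that $|s_l-s_l'|=2\varepsilon$ for $l\ge j$. Let $g=\ell_n$ for the nodes $s_{j-q}',\dots,s_{j+d}'$. It has the required zeros, and Lemma 1(b) gives $|g(s_j)|\to2\theta$.

By the same estimate, the summand in (6) tends to $0$ for $j<l<j+d$ and to $2$ for $l=j+d$. The rest of the sum tends to $0$ by Lemma 1(c). Hence (6) holds for any fixed $\vartheta\in(1/\theta,1)$ and large $r$. ∎

**Proof of Theorem 1.** If $S_q>0$, the second half of the preceding proof, applied to $A_u$, gives $\limsup\varepsilon_q\kappa_q(A_u,h)\le1$. By Lemma 1(a), the exponent is at least $S_q$. If $S_q=0$, this follows from $\varepsilon_q\le h$.

For the opposite inequality, let $A_c$ be the restriction to the eigenvalues with $\operatorname{Re}\lambda\ge0$, let $n_c$ be its order, and fix $\gamma>0$. By Remark 1, it suffices to find a stable gain for $A_c+\gamma I$.

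- If $n_c\ge q+2$, Lemmas 1 and 3 provide one for $\varepsilon=e^{-h(S_q+n\gamma)-O(\log h)}$.
- If $1\le n_c\le q+1$, the deadbeat gain exists for $\varepsilon=e^{-\gamma h}$, by Lemma 1.
- If $n_c=0$, take $L=0$.

Intersect the sets $\mathcal H$ for $A_u$ and $A_c+\gamma I$, which do not depend on $\gamma$, and let $\gamma\to0$. Finally, if $A_c=A_u$ and $S_q>0$, no shift is needed, and Lemma 3 gives $\varepsilon_q\kappa_q\to1$. ∎

**Proof of Theorem 3.** Write $\kappa=\kappa_q(A,h)$. Fix $\theta>0$ and define $\mu$ by $e^{\mu hd}\kappa\varepsilon=\theta$. As $\varepsilon\to0$, we have $\mu\to\infty$ and $\mu\varepsilon\to0$. By (2), Lemma 3 applies to $A+\mu I$.

For $\theta<1$ this plant has a stable gain, so $\rho_q\le e^{-\mu(h-\varepsilon)}$ by Remark 1. For $\theta>1$ it has none, so $\rho_q\ge e^{-\mu(h+\varepsilon)}$. Both bounds are asymptotic to $(\kappa\varepsilon/\theta)^{1/d}$. Let $\theta\to1$ and use (3). The last statement follows from the deadbeat gain, since unisolvence is an open condition. ∎

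**Proof of Theorem 4.** Take $h$ large in the intersection of the local sets $\mathcal H$, and fix a small $\gamma>0$.

Let $\varepsilon=e^{-h(S_q^{\rm sec}+\gamma)}$. Sensors with $S_q^i\le S_q^{\rm sec}$ have stable gains by Theorem 1. Give the others the gain zero. For each unstable coordinate, select $2p+1$ sensors of the first kind. For each stable coordinate, select any $2p+1$ sensors of $\mathcal F_j$. Every selected benign estimate then has bounded mean-square error. The median lies between two benign estimates, so its squared error is at most the sum of the selected benign squared errors. The estimator is secure.

The converse is trivial if $S_q^{\rm sec}=0$. Otherwise let $\varepsilon=e^{-h(S_q^{\rm sec}-\gamma)}$, and let $j$ attain the maximum. By the proof of Theorem 1, all but at most $2p$ local estimators in $\mathcal F_j$ diverge. For each $t$, choose their schedules so that their mean-square errors in $x_j(t)$ tend to infinity. Let the other sensors sample periodically.

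Along a subsequence, each selected sensor has mean-square error that is either bounded or tends to infinity. Call the first kind *accurate*, and let $a\le2p$ be their number. The other errors are Gaussian, so their moduli tend to infinity in probability.

Since $\operatorname{Var}x_j(t)\to\infty$, an accurate estimate gives nonzero weight to some measurement. False data can therefore shift it by any amount. Consider two attacks that shift the same $\lceil a/2\rceil$ accurate estimates by $+t$ and by $-t$, respectively.

Fix a large $K$. For large $t$, with probability at least $2/3$, the errors in $[-K,K]$ under both attacks are exactly those of the unattacked accurate sensors. If $N$ inaccurate errors are negative, these sensors occupy the ranks
$$N+1,\dots,N+\lfloor a/2\rfloor\qquad\text{and}\qquad N+\lceil a/2\rceil+1,\dots,N+a,$$
respectively. The two ranges are disjoint, so at least one misses the median rank. One of the attacks thus causes an error larger than $K$ with probability at least $1/3$. As $K$ is arbitrary, the estimator is not secure. ∎

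**Remark 2.** For oscillatory unstable modes, our margin formulas are asymptotic. The bounds of Theorem 2 are not tight when $q$ is comparable with $n$. Nonlinear local estimators, and estimators that pool several sensors before taking a median, are not covered.

## IV. Examples

**Example 1** (the last interval is not enough)**.** Let $A$ be the $3\times3$ upper Jordan block with eigenvalue $3$, let $C=[1\ 0\ 0]$, and let the intervals lie in $[1,2]$. Pole assignment is possible for each interval, with bounded gains.

Apply Lemma 2 with $q=1$ and all words in $\{1,2\}^{\mathbb N}$. Let $\omega_j'=3-\omega_j$, and let the later entries of $\omega'$ equal $2$. Translate so that $s_j=0$, and take
$$g(s)=e^{-3s}(s-s_{j-1})(s-s_j').$$
Then $|g(0)|\ge1$, and the $l$-th later node of either word is at least $l$. The left side of (6) is at most $2\sum_{l\ge1}(l+1)(l+2)e^{-3l}<0.7$.

Every linear estimator with memory one therefore diverges. This includes observers that satisfy the hypotheses of [1, Theorem 3]. With memory two, the gain (4) is deadbeat.

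**Example 2** (fast sampling)**.** Let $A$ be an $n\times n$ Jordan block with eigenvalue $\lambda>0$, and fix $h$, however small. If $q=o(n/\log n)$, Theorem 2 gives $\varepsilon_q=h\,e^{-(1+o(1))n\lambda h}$ as $n\to\infty$. The obstruction is thus not confined to slow sampling.

**Example 3** (observing more modes can hurt)**.** Let $A=\operatorname{diag}(3,2,1)$ and $C=[1\ 1\ 1]$. Theorem 1 and the deadbeat gain give
$$\varepsilon_0\sim e^{-3h},\qquad\varepsilon_1\sim e^{-h},\qquad\varepsilon_2=h.$$
For $p=q=1$, three such sensors have secure margin $e^{-h+o(h)}$. Six sensors, two observing each pair of modes, tolerate every $\varepsilon<h$.

## Appendix

### A. Proof of Lemma 1

Use the basis $s^ke^{-\lambda s}$ of the complexification of $V$, and let $D(\sigma_1,\dots,\sigma_n)$ be its evaluation determinant. By Cramer's rule, $\ell_i(s)$ is $D$ with $\sigma_i$ replaced by $s$, divided by $D(\sigma)$.

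Suppose the arguments lie, in some order, within $O(\varepsilon)$ of $m_1h\le\dots\le m_nh$, where $m_j\in\{1,\dots,n\}$. Expansion and the rearrangement inequality bound $D$ and its partial derivatives of order at most two by
$$r^{O(1)}\exp\Big(-h\sum_j\alpha_jm_j\Big).\tag{9}$$
We claim that (9) is attained, up to powers of $r$, by
$$D_0=D(h,\dots,nh)\quad\text{and}\quad D_1=\partial_nD\big(h,\dots,(n-1)h,(q+1)h\big).$$
The second quantity is needed only for $q\le n-2$, and then $\kappa_q=|D_1/D_0|$.

In Regime II, each quantity equals $e^{-\mu h\sum m_j}$ times its value at $\mu=0$. That value is nonzero by the Nyquist condition and (3), which proves the claim.

In Regime I, order complex numbers lexicographically, real part first. Expand each determinant along the groups of columns that share an eigenvalue. An assignment of rows to groups contributes a polynomial in $h$ times $\exp(-h\sum_jm_j\lambda_{(j)})$, where $\lambda_{(j)}$ is the eigenvalue assigned to row $j$. By exchanging pairs of rows, the sum in the exponent is lexicographically least exactly when larger eigenvalues receive smaller nodes. We check that this exponential has a nonzero coefficient.

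- For $D_0$ the assignment is unique, and the coefficient is a product of Vandermonde determinants.
- For $D_1$, two rows share the node $(q+1)h$. If they fall in the same group, the assignment is again unique, and one factor is a nonzero confluent Vandermonde determinant.
- If they fall in groups $\lambda\ne\lambda'$, there are two assignments, with opposite signs. Their sum is a product of Vandermonde determinants times a difference of logarithmic derivatives. This difference is $\pm(\lambda-\lambda')+O(1/h)$.

Each determinant therefore equals $h^k\exp(-h\sum\alpha_jm_j)\,(T(h)+O(1/h))$, for some $k\ge0$ and a nonzero trigonometric polynomial $T$ with real frequencies.

By the Kronecker–Weyl theorem, $T(h)$ has the limiting distribution of a nonzero trigonometric polynomial on a torus, whose zero set is null. Hence $\{h:|T(h)|\ge h^{-1/2}\}$ has density one. Let $\mathcal H$ be the intersection of these sets for $D_0$ and $D_1$. Real shifts of $A$ do not change $T$, and $T$ is constant for a real spectrum. This proves the claim and (a).

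Since $\varepsilon$ is exponentially small, (9) shows that perturbing the arguments by $O(\varepsilon)$ changes $D_0$ and $D_1$ by factors $1+o(1)$. This gives unisolvence and the case $(n,q+1)$ of (b). For the other pairs, (9) gives
$$|\ell_i'(s)|\le r^{O(1)}\exp\Big(h\sum_{j<l\le i}\alpha_l\Big)\le r^{O(1)}e^{-h\alpha_n}\kappa_q .$$
Since $h\alpha_n$ grows linearly in $r$, (b) follows. For $s\ge\sigma_n$, the same expansion gives $|\ell_n(s)|\le r^{O(1)}(1+s)^ne^{-\alpha_n(s-\sigma_n)}$, which yields (c). ∎

### B. Proof of the upper bound in Theorem 2

The bound is trivial if $S_q=0$. Otherwise rescale time so that $h=1$, and let $n\ge q+2$ denote the order of $A_u$. Suppose a bounded-error estimator exists for some $\varepsilon_*<1$. Then one exists for $\varepsilon=\varepsilon_*/(2q+2)$.

In Lemma 2, take the pairs with $\omega_j\le1$ and $\omega_l=1$ for all $l>j$. Property (i) holds with $\beta=1$. Define $\omega'$ by $\omega_j'=\omega_j+\varepsilon$ and $\omega_{j+1}'=1-\varepsilon$, with the other entries unchanged. All later pairs belong to $\mathcal P$, so (6) with $\vartheta=1/2$ must fail for some pair.

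Translate that pair so that $s_j=0$. The later nodes of both words are $1,2,\dots$. The prescribed zeros are $\sigma_0=\varepsilon$ and $\sigma_i\in[-i(1+\varepsilon),-i(1-\varepsilon)]$ for $1\le i\le q$. Every $g\in V_u$ with these zeros satisfies $|g(0)|\le4\sum_{l\ge1}|g(l)|$.

By the Hahn–Banach theorem, there are real numbers $a_i$ and $b_l$, with $|b_l|\le4$, such that
$$g(0)=\sum_{i=0}^qa_ig(\sigma_i)+\sum_{l\ge1}b_lg(l)\qquad\text{for all }g\in V_u .$$
Equivalently, the function $1-\sum_ia_ie^{-\lambda\sigma_i}-\sum_lb_le^{-\lambda l}$ of $\lambda>0$ vanishes at $\lambda_1,\dots,\lambda_n$.

Apply $\prod_{i=0}^q(\partial_\lambda+\sigma_i)$, which removes the terms containing $a_i$. In the variable $z=e^{-\lambda}$, the result is
$$F(z)=\prod_i\sigma_i-\sum_{l\ge1}b_l\prod_i(\sigma_i-l)\,z^l .$$
Each factor of the operator has the form $e^{-\sigma\lambda}\partial_\lambda e^{\sigma\lambda}$. By Rolle's theorem, it produces an interlacing list with one zero fewer. Thus $F$ has $d$ positive zeros $z_k\le e^{-\lambda_{k+q+1}}$, whose product is at most $e^{-S_q}$.

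We have $|F(0)|\ge\varepsilon\,q!\,(1-\varepsilon)^q$. The identity
$$\sum_{l\ge1}l(l+1)\cdots(l+q)\,x^l=\frac{(q+1)!\,x}{(1-x)^{q+2}}$$
gives $|F|\le5(1+\varepsilon)^q(q+1)!\,n^{q+2}$ on the circle $|z|=1-1/n$. Jensen's inequality bounds $|F(0)|$ by this maximum times $\prod_kz_k/(1-1/n)$. Zeros outside the circle only increase this product, which is at most $e^{1-S_q}$.

Since $\big((1+\varepsilon)/(1-\varepsilon)\big)^q\le e$, we obtain
$$\varepsilon_*\le10e^2(q+1)^2n^{q+2}e^{-S_q}\le74\,n^{q+4}e^{-S_q}.\qquad∎$$

### C. Proof of the lower bound in Theorem 2

Rescale so that $h=1$. By Remark 1, restrict to the nonnegative eigenvalues, let $n$ denote their number, and add $I/n$ to $A$. Then $\lambda_n\ge1/n$, and $S_q$ grows by at most one. If $n\le q+1$, the deadbeat gain (or $L=0$ if $n=0$) works for every $\varepsilon<1$.

Assume $n\ge q+2$, put $\nu=n+\lambda_1$, and let $\varepsilon\le\nu^{-10}$. All implied constants below are absolute. We cancel the $q+1$ fastest modes exactly and use a constant gain on the others.

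*Step 1: the gain.* Let $\mathcal T=\ker\prod_{i\le q+1}(A-\lambda_iI)$. It has dimension $q+1$, because a matrix observable from one output is cyclic. Let $\Pi$ be the quotient map by $\mathcal T$, with $\Pi A=\hat A\Pi$.

Put $\varphi(\lambda)=\prod_{i\le q+1}(1-e^{\lambda_i-\lambda})$. Then $\ker\varphi(A)=\mathcal T$. Hence $C\varphi(A)=c\,\Pi$ for a row $c$, and $(\hat A,c)$ is observable. Let $W=e^{-\hat A}$. Choose quotient coordinates in which the observability Gramian of $(W,c)$ is the identity:
$$W^\top W+c^\top c=I .$$

With $s_i=t_k-t_{k-i}$, define $L_k$ by
$$\Pi L_k=c^\top,\qquad CL_k=1,\qquad Ce^{-As_i}L_k=0\quad(1\le i\le q).$$
Unisolvence on $\mathcal T$ makes this a well-defined bounded gain with memory $q$. As in Section III-B, after $q+1$ updates the error curve vanishes at the last $q+1$ sampling instants. From then on $e_k$ is a bounded linear function of $\Pi e_k$.

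*Step 2: the quotient dynamics.* Let $\varphi_k(\lambda)=\sum_{i=0}^{q+1}a_ie^{-\lambda s_i}$, with $a_0=1$, be the unique such function vanishing at $\lambda_1,\dots,\lambda_{q+1}$. It equals $\varphi$ when $s_i=i$. The ratio $\psi_k=\varphi_k/\varphi$ is analytic for $|\operatorname{Im}\lambda|<2\pi$.

The curve of the predicted error $e_k^-$ vanishes at $s_1,\dots,s_{q+1}$. Therefore $Ce_k^-=C\varphi_k(A)e_k^-=c\,\psi_k(\hat A)\Pi e_k^-$. Using $(I-c^\top c)W^{-1}=W^\top$, we obtain $\Pi e_k=(W^\top+E_k)\Pi e_{k-1}$, where
$$E_k=W^\top\big(e^{\hat A(h_k-1)}-I\big)-c^\top c\,\big(\psi_k(\hat A)-I\big)e^{\hat Ah_k}.\tag{10}$$

*Step 3: the size of $\psi_k-1$.* The Harish-Chandra–Itzykson–Zuber formula [15], [16] states that
$$\frac{\det(e^{-\lambda_is_j})}{\Delta(\lambda)\Delta(s)}=\mathrm{const}\cdot\int e^{-\operatorname{tr}(\operatorname{diag}(\lambda)U\operatorname{diag}(s)U^*)}\,dU .$$
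Here $\Delta$ is the Vandermonde product, $dU$ is Haar measure on the unitary group, and the nonzero constant depends only on the size. Repeated $\lambda_i$ are covered by continuity. The logarithm of the integral is $\lambda_1$-Lipschitz in each $s_j$.

Each $a_i$ is, up to sign, a ratio of two such determinants. Also, $|s_i-i|\le n\varepsilon$, and each difference of nodes changes by a relative amount at most $\varepsilon$. Hence $a_i$ equals its nominal value times $1+O(\nu^3\varepsilon)$.

Put $\Lambda=\lambda_1+\log2n$. On the rectangle $-\log2n\le\operatorname{Re}\lambda\le\Lambda$, $|\operatorname{Im}\lambda|\le\pi$, it follows that
$$|\varphi_k-\varphi|\le O(\nu^3\varepsilon)\prod_{i\le q+1}\big(1+|e^{\lambda_i-\lambda}|\big).$$
On the horizontal sides the product equals $|\varphi|$. On the vertical sides it is at most $\big(\frac{2n+1}{2n-1}\big)^n|\varphi|\le3|\varphi|$. By the maximum principle, $|\psi_k-1|=O(\nu^3\varepsilon)$ throughout the rectangle.

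*Step 4: from scalars to matrices.* Let $z_j=e^{-\lambda_j}$ and $B(\zeta)=\prod_{j\ge q+2}\frac{\zeta-z_j}{1-z_j\zeta}$. For $|\zeta|<1$, the matrix $(\zeta I-W)(I-\bar\zeta W)^{-1}$ is a contraction, because $W$ is one. Its least singular value is therefore at least the modulus of its determinant. This gives the standard bound
$$\|(\zeta I-W)^{-1}\|\le\frac1{(1-|\zeta|)\,|B(\zeta)|}.\tag{11}$$

Let $\gamma=1/(8n^2)$, and let $\Gamma$ be the boundary of the rectangle $\gamma\le\operatorname{Re}\lambda\le\Lambda$, $|\operatorname{Im}\lambda|\le\pi$. For $\zeta=e^{-\lambda}$ with $\lambda\in\Gamma$, the $j$-th factor of $B$ has modulus at least:

- $z_j$ on the horizontal sides, where $\zeta<0$;
- $z_j-|\zeta|\ge(1-\frac1{2n})z_j$ on the right side;
- $1-2\gamma/(1-z_j)\ge1-\frac1{2n}$ on the left side.

Thus $|B|\ge e^{-S_q}/2$ on $\Gamma$. For $f$ analytic on and inside $\Gamma$, Cauchy's formula reads
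$$f(\hat A)=-\frac1{2\pi\mathrm i}\oint_\Gamma f(\lambda)e^{-\lambda}(e^{-\lambda}I-W)^{-1}d\lambda .$$
With (11), it gives $\|f(\hat A)\|\le O(\nu^3e^{S_q})\max_\Gamma|e^{-\lambda}f(\lambda)|$. Since $\|W\|,\|c\|\le1$, equation (10) and Step 3 yield $\|E_k\|=O(\nu^6e^{S_q}\varepsilon)$.

*Step 5: stability.* On $|\zeta|=e^{-\gamma}$ we have $|B|\ge1/2$. Cauchy's formula and (11) give $\|W^l\|\le(2/\gamma)e^{-\gamma l}$, so $K\triangleq\sum_{l\ge0}\|W^l\|=O(n^4)$. The norm $\|x\|_*=\sum_{l\ge0}\|(W^\top)^lx\|$ satisfies
$$\|(W^\top+E_k)x\|_*\le\|x\|_*-(1-K\|E_k\|)\|x\| .$$
This is a uniform contraction when $K\|E_k\|\le1/2$. That condition holds if $\varepsilon$ is at most a small absolute multiple of $\nu^{-10}e^{-S_q}$. Undoing the shift and the rescaling proves the bound. ∎

## References

[1] Z. Li, A. T. Nguyen, A. Teixeira, Y. Mo, and K. H. Johansson, "Secure state estimation with asynchronous measurements against malicious measurement-data and time-stamp manipulation," arXiv:2303.17514, version of March 2023.

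[2] F. Ferrante, F. Gouaisbaut, R. G. Sanfelice, and S. Tarbouriech, "State estimation of linear systems in the presence of sporadic measurements," *Automatica*, vol. 73, 2016.

[3] A. Sferlazza, S. Tarbouriech, and L. Zaccarian, "Time-varying sampled-data observer with asynchronous measurements," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] F. Ferrante and A. Seuret, "Observer design for linear aperiodic sampled-data systems: A hybrid systems approach," arXiv:2102.10652, 2021.

[5] D. Schwarzmann and J. Lunze, "Robust control design for LTI systems with sampling-time jitter," arXiv:2611.17046, 2026.

[6] M. Schinkel, W.-H. Chen, and A. Rantzer, "Optimal control for systems with varying sampling rate," *Proc. American Control Conference*, 2002.

[7] H. Haimovich and E. N. Osella, "On controller-driven varying-sampling-rate stabilization via Lie-algebraic solvability," *Nonlinear Analysis: Hybrid Systems*, vol. 7, 2013.

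[8] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, vol. 42, 2006.

[9] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[10] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[11] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[12] A. Cervin, B. Lincoln, J. Eker, K.-E. Årzén, and G. Buttazzo, "The jitter margin and its application in the design of real-time control systems," *Proc. RTCSA*, 2004.

[13] Z. Li, A. T. Nguyen, A. M. H. Teixeira, Y. Mo, and K. H. Johansson, "Secure filtering against spatio-temporal false data attacks under asynchronous sampling," arXiv:2411.19765, 2024.

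[14] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[15] Harish-Chandra, "Differential operators on a semisimple Lie algebra," *Amer. J. Math.*, vol. 79, 1957.

[16] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *J. Math. Phys.*, vol. 21, 1980.
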